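\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{graphicx}
\usepackage{booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{natbib}

\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Mn}{M$^\natural$}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\add}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Stable and Strategyproof Maximum Matching with Multi-Unit Demand: A Maximal Domain of Matroid Rank Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study many-to-many matching between agents with matroid rank valuations and institutions that have public capacities, accept every agent, and have responsive preferences with ties. Suppose first that each agent has a \emph{quota valuation}: she wants as many acceptable institutions as possible, up to a quota. We show that a polynomial-time mechanism is then stable, maximum size, Pareto-efficient, non-bossy, and weakly group strategyproof for each side. Coalitions drawn from both sides cannot make all their members better off either, as long as the manipulated matching is individually rational. This strengthens the main result of Aziz, Islam and P\'apai (2025). The domain cannot be enlarged: once any other matroid rank valuation and its relabelings are admitted, there is a market in which no deterministic mechanism is even stable and strategyproof for agents. This answers the main open question of Eden, Viswanathan and Zick (2025) in the negative. For arbitrary matroid rank valuations, the same mechanism lets no agent more than double her utility by misreporting, and no deterministic stable mechanism guarantees a smaller factor.
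\end{abstract}

\section{Introduction}

We study markets in which agents seek places at institutions and care only about how many usable places they obtain, while institutions rank the agents. A family may need several daycare sessions a week, a patient several appointments, and a student several courses. The designer wants to fill as many places as possible, to respect the rankings, and to give both sides a reason to report truthfully.

When each agent needs a single place, these goals are compatible. \citet{AIP25} prove that their SAFE/Rank-Maximal mechanisms are non-wasteful, individually rational, maximum size, fair, Pareto-efficient and strategyproof on both sides, non-bossy, and computable in polynomial time. Their analysis is for institutions with one seat and a strict ranking, and their incentive guarantees concern one participant at a time.

A standard extension of dichotomous preferences to several places is the class of \emph{matroid rank valuations}. Its simplest members are the \emph{quota valuations}, also called binary capped additive valuations, under which an agent counts her acceptable institutions up to a quota. Other members express conflicts, as for a family that wants one of two Monday sessions together with a Tuesday session. For institutions with one seat and a strict ranking, \citet{EVZ25} obtain stability, maximum size and strategyproofness on both sides under quota valuations. Here stability means individual rationality, non-wastefulness and fairness. For general matroid rank valuations they obtain only approximate strategyproofness, and they give up maximum size to do so. Their main open question is whether any stable mechanism is strategyproof for such agents. This leads to the question that we settle.

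\begin{quote}
\emph{For which matroid rank valuations can stability, maximum size, efficiency and strategyproofness be achieved together, and how close can one come for the others?}
\end{quote}

\paragraph{Contributions}
We analyze a lexicographic mechanism that we call Max-Lex. Institutions accept every agent, and they may have arbitrary public capacities and responsive preferences with ties. When agents have quota valuations, with both the acceptable set and the quota private, Max-Lex has the following properties (Theorems~\ref{thm:basic}--\ref{thm:mixed}):
\begin{enumerate}[nosep]
\item stability;
\item maximum size;
\item Pareto-efficiency for the agents and for the market as a whole, and ordinal efficiency for the institutions;
\item group strategyproofness for each side;
\item group strategyproofness for coalitions drawn from both sides, against manipulations whose outcome is individually rational;
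\item non-bossiness, for matched as well as unmatched agents;
\item polynomial running time.
\end{enumerate}

\medskip
Group strategyproofness is meant in the weak sense throughout: no coalition can make all its members strictly better off. With unit demands, unit capacities and strict rankings, the list includes every property obtained by \citet{AIP25}. The qualifications in items 3 and 5 are unavoidable for stable maximum size mechanisms.\footnote{See Examples~\ref{ex:eff} and~\ref{ex:bribe} in the appendix, which also contains the proofs of two lemmas.}

We then show that quota valuations mark the exact boundary. If the domain contains, in addition, any other matroid rank valuation and its relabelings, then in some market no deterministic stable mechanism is strategyproof for agents (Theorem~\ref{thm:lower}). This requires neither maximum size nor any incentive condition for institutions, and it holds with unit capacities and strict rankings. It therefore answers the question of \citet{EVZ25}. On the full matroid rank domain, the impossibility extends to lotteries over stable matchings and strategyproofness in expectation.

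Finally, we determine what is lost beyond the boundary. For all matroid rank valuations, Max-Lex keeps properties 1--3, 6 and 7 and remains group strategyproof for institutions, and no agent can more than double her utility by misreporting. No deterministic stable mechanism guarantees a factor below $2$, even with four agents and six institutions. Thus insisting on maximum size does not worsen the best attainable factor. Table~\ref{tab:comparison} compares these guarantees with earlier ones.

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{lcccc}
\toprule
& SAFE/Rank-Max & HWSD & SD & \textbf{Max-Lex}\\
\midrule
Agents' valuations & unit demand & matroid rank & matroid rank & matroid rank\\
Capacities & one & one & one & any\\
Rankings & strict & strict & strict & weak\\
\midrule
Stability & \checkmark & \checkmark & \checkmark & \checkmark\\
Maximum size & \checkmark & \checkmark & -- & \checkmark\\
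SP for institutions & \checkmark & \checkmark & \checkmark & \checkmark\\
SP for agents & \checkmark & quota & -- & quota\\
$2$-approximate SP for agents & \checkmark & binary OXS & \checkmark & \checkmark\\
Group SP for institutions & -- & -- & -- & \checkmark\\
Group SP for agents & -- & -- & -- & quota\\
Group SP across sides & -- & -- & -- & quota\\
\bottomrule
\end{tabular}}
\caption{Guarantees for SAFE/Rank-Max \citep{AIP25}, for High Welfare Serial Dictatorship and Serial Dictatorship \citep{EVZ25}, and in this paper. SP stands for strategyproofness. A class name restricts the guarantee to that class. A dash means that the property is not among the main results stated for the mechanism.}
\label{tab:comparison}
\end{table}

\section{Related Work}

With strict preferences on both sides, no stable mechanism is strategyproof for everyone \citep{Roth82}. Dichotomous preferences avoid this conflict \citep{BM04}. In healthcare rationing, \citet{AB21} combine maximum size, respect for priorities and incentives for agents, and \citet{BEK23} describe valid allocations through maximum weight matchings. \citet{AIP25} add non-bossiness, stronger incentives for agents, and efficiency and incentives for institutions. They propose to handle larger capacities by splitting institutions into seats. That reduction treats each seat as a separate participant, whereas our institutions compare whole sets of agents. Example~\ref{ex:eff} shows that the difference matters for efficiency.

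The closest work is by \citet{EVZ25}. Their hospitals are our agents, and their doctors are our institutions with one seat and a strict ranking. In that case Max-Lex is exactly their High Welfare Serial Dictatorship, so our contribution lies in the guarantees and not in the idea of the mechanism. They prove that it is strategyproof for quota valuations and $2$-approximately strategyproof for binary OXS valuations, that is, rank functions of transversal matroids. For all matroid rank valuations they obtain the factor $2$ with plain serial dictatorship, which guarantees half of the maximum size. Their Example~2.7 shows that stability, strategyproofness for agents \emph{and maximum size} are incompatible. Our lower bound also uses a choice between two conflicting institutions that affects who obtains a third one. The new step is a counting argument that removes the need for maximum size.

When institutions have no rankings, efficiency and strategyproofness are compatible for all matroid rank valuations \citep{BEF21}, so it is fairness that causes our impossibility. Optimizing with a tie-breaking order fixed in advance is a familiar way to obtain incentives under dichotomous preferences \citep{DG10,SV26}. Restricting coalitions to manipulations with individually rational outcomes follows \citet{BM04}; see also \citet{Ortega20}.

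For unit-demand workers with arbitrary weak preferences, \citet{DLP17} and \citet{KS26} give Pareto-stable mechanisms that are weakly group strategyproof for workers. The latter allow firms to have publicly known gross substitutes preferences. These results do not provide maximum size or incentives for firms. Like \citet{KS26}, we handle ties by letting institutions successively narrow down a set of matchings, an idea that goes back to \citet{Svensson94}. Representing one side of the market by a single \Mn-concave function follows \citet{KTY18}.

\section{Model with Multi-Unit Demand}

We write $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$. A market consists of the following.

\begin{itemize}
\item A set $N$ of $n$ agents and a set $D$ of $m$ institutions.
\item For each agent $i$, a valuation $u_i:2^D\to\mathbb{Z}$ that is the rank function of a matroid on $D$. A set $S$ is \emph{independent} for $i$ if $u_i(S)=|S|$, and $d$ is \emph{acceptable} to $i$ if $\{d\}$ is independent.
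\item For each institution $d$, a public capacity $q_d\ge1$ and a weak order $\succsim_d$ on $N$, called its \emph{ranking}.
\end{itemize}

A \textbf{quota valuation} has the form $u_i(S)=\min\{b_i,|S\cap A_i|\}$, where $A_i\subseteq D$ and $b_i$ is a nonnegative integer. The model of \citet{AIP25} is the case of quota valuations with $b_i=q_d=1$ and strict rankings.

For $S,T\subseteq N$, we say that $S$ \emph{dominates} $T$ for $d$ if there is an injection $\phi:T\to S$ with $\phi(i)\succsim_d i$ for all $i\in T$. The domination is \emph{strict} if $T$ does not also dominate $S$. Each institution has a weak order over sets of at most $q_d$ agents, and we assume that it is \emph{responsive}: domination implies weak preference, and strict domination implies strict preference. In particular, institutions accept every agent. This assumption is already needed in the unit-demand model \citep{AIP25}. Institutions report only their rankings, and our results hold for every responsive preference consistent with them.

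A \emph{matching} is a set $\mu\subseteq N\times D$ with $|\mu(d)|\le q_d$ for all $d$, where $\mu(d)$ and $\mu(i)$ denote the sets of partners of $d$ and $i$. A \emph{profile} is a pair $(u,\succsim)$, and a \emph{mechanism} selects a matching at each profile. Mechanisms are deterministic unless we say otherwise.

\begin{example}\label{ex:intro}
There are four agents and three institutions, with capacities $2$, $1$ and $1$. Agent $1$ has quota $2$ and the others have quota $1$. The acceptable sets are
\[A_1=\{d_1,d_2,d_3\},\quad A_2=\{d_1,d_2\},\quad A_3=\{d_1\},\quad A_4=\{d_2\}.\]
The ranking of $d_1$ is $1\succ 2\sim 3\succ 4$, that of $d_2$ is $1\succ2\succ4\succ3$, and $d_3$ is indifferent among all agents. The matching $\{(1,d_1),(3,d_1),(2,d_2),(1,d_3)\}$ fills every seat.
\end{example}

\section{Axioms}

A matching $\mu$ is \emph{individually rational} if $\mu(i)$ is independent for every agent $i$. Such a matching is \emph{maximum size} if no individually rational matching has more pairs. Agent $i$ \emph{claims} $d\notin\mu(i)$ if $\mu(i)+d$ is independent. The matching is \emph{non-wasteful} if no agent claims an institution with a vacant seat. It is \emph{fair} if no agent $i$ claims an institution $d$ with $i\succ_d j$ for some $j\in\mu(d)$. It is \emph{stable} if it is individually rational, non-wasteful and fair. With unit capacities and strict rankings, this is the stability notion of \citet[Observation~2.5]{EVZ25}.

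An individually rational matching $\mu$ is \emph{Pareto-efficient for agents} if no individually rational matching Pareto-dominates it for $N$, and \emph{Pareto-efficient} if none does so for $N\cup D$. It is \emph{ordinally efficient for institutions} if there is no individually rational $\nu$ such that $\nu(d)$ dominates $\mu(d)$ for all $d$, strictly for some $d$. With unit capacities, this is ordinary Pareto-efficiency for institutions. A mechanism has one of these properties if all its outcomes do.

A \emph{manipulation} by a nonempty coalition is a change in its reports after which every member is strictly better off according to the true preferences. A mechanism is \emph{strategyproof} for a side if no single member of that side has a manipulation, and \emph{group strategyproof} for a side if no coalition within that side has one. These definitions allow agents to obtain, and ignore, places that they cannot use. A mechanism is \emph{group strategyproof across sides} if no coalition in $N\cup D$ has a manipulation whose outcome is individually rational for the true valuations.

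For $\alpha\ge1$, a mechanism is \emph{$\alpha$-approximately strategyproof} for agents if no misreport gives an agent more than $\alpha$ times her utility from reporting truthfully. It is \emph{non-bossy} if an agent who changes her report without changing her own assignment leaves the whole matching unchanged.

\section{The Max-Lex Mechanism}

\subsection{Definition}

Fix a baseline order $d_1,\dots,d_m$ of the institutions and a bijection $\ell:N\times D\to\{0,\dots,nm-1\}$. Define the scores
\[\rho_d(i)=|\{j\in N:i\succsim_d j\}|,\qquad v_d(S)=\sum_{i\in S}\rho_d(i),\]
and the tie-breaker $\tau(\mu)=\sum_{e\in\mu}2^{\ell(e)}$.

\begin{algorithm}[ht]
\KwIn{A profile $(u,\succsim)$}
\KwOut{A matching}
Let $\cO_0$ be the set of individually rational matchings of maximum size\;
\For{$k=1,\dots,m$}{
let $\cO_k$ be the set of $\mu\in\cO_{k-1}$ that maximize $v_{d_k}(\mu(d_k))$\;}
\Return the matching in $\cO_m$ that maximizes $\tau$\;
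\caption{\textbf{Max-Lex}}
\end{algorithm}

Equivalently, Max-Lex selects the individually rational matching with the lexicographically greatest \emph{signature}
\[\sigma(\mu)=\bigl(|\mu|,\;v_{d_1}(\mu(d_1)),\dots,v_{d_m}(\mu(d_m)),\;\tau(\mu)\bigr).\]
Distinct matchings have distinct signatures. Let $L=n^2+1$. Since $0\le v_d<L$ and $0\le\tau<2^{nm}$, the outcome is also the unique individually rational matching that maximizes
\begin{equation}\label{eq:weight}
w(\mu)=2^{nm}\Bigl(L^m|\mu|+\sum_{k=1}^mL^{m-k}v_{d_k}(\mu(d_k))\Bigr)+\tau(\mu).
\end{equation}
Both $\sigma$ and $w$ are additive over pairs, and neither depends on the agents' reports.

\subsection{An Illustrative Example}

In Example~\ref{ex:intro}, every matching in $\cO_0$ fills all four seats, so it assigns agent $1$ to $d_3$. Institution $d_1$ retains the matchings that give it $\{1,2\}$ or $\{1,3\}$. Agent $1$ has now reached her quota, so $d_2$ chooses agent $2$, which leaves $\{1,3\}$ for $d_1$. Had the tie of $d_1$ been broken in advance in favor of agent $2$, institution $d_2$ would have received agent $4$, with no benefit to $d_1$.

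\section{Properties of the Max-Lex Mechanism}

We begin with three lemmas, which use discrete convex analysis. Let $V$ be a finite set, and let $f:2^V\to\mathbb{R}\cup\{-\infty\}$ be finite somewhere. The function $f$ is \emph{\Mn-concave} if it satisfies the following \emph{exchange axiom}: for all $S,T$ of finite value and all $e\in S\setminus T$, either
\begin{align}
f(S)+f(T)&\le f(S-e)+f(T+e),\quad\text{or}\label{eq:ex1}\\
f(S)+f(T)&\le f(S-e+e')+f(T+e-e')\quad\text{for some }e'\in T\setminus S.\label{eq:ex2}
\end{align}
We use four known facts. See \citet{MS18} for the first two and \citet[Chapter~6]{Murota03} for the others. In them, $f$ and $g$ are \Mn-concave, and $f(S)$ and $f(T)$ are finite.
\begin{enumerate}[label=(M\arabic*)]
\item If $|S|<|T|$, then $f(S)+f(T)\le f(S+e)+f(T-e)$ for some $e\in T\setminus S$.
\item If $|S|=|T|$, then \eqref{eq:ex2} holds for every $e\in S\setminus T$.
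\item The convolution $Z\mapsto\max_{X\subseteq Z}\{f(X)+g(Z\setminus X)\}$ is \Mn-concave if it is finite somewhere.
\item A function that is additive on the independent sets of a matroid, and $-\infty$ elsewhere, is \Mn-concave.
\end{enumerate}

Lemma~\ref{lem:project} is a standard consequence of (M3). Lemma~\ref{lem:ordinal} says that maximizing the score serves every responsive preference. Both are proved in the appendix.

\begin{lemma}\label{lem:project}
Let $f$ be \Mn-concave on $V$ with $f(\emptyset)$ finite. Partition $V$ into $V_1$ and $V_2$, and let $\mathcal I$ be the family of independent sets of a matroid on $V_2$. Then $h(S)=\max_{Y\in\mathcal I}f(S\cup Y)$ is \Mn-concave on $V_1$.
\end{lemma}

\begin{lemma}\label{lem:ordinal}
If $\mu\in\cO_k$ and $\nu\in\cO_{k-1}$, then $\mu(d_k)$ dominates $\nu(d_k)$ for $d_k$. The domination is strict unless $\nu\in\cO_k$.
\end{lemma}

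The third lemma gives both the exact and the approximate guarantees for agents.

\begin{lemma}\label{lem:count}
Let $\mu$ be the outcome of Max-Lex at $(u,\succsim)$, and let $\mu'$ be its outcome after the agents in $C\subseteq N$ change their reports. For $i\in C$, let
\[Z_i=\{d\in\mu'(i):\mu(i)+d\text{ is independent for }u_i\}.\]
Then $\sum_{i\in C}|Z_i|\le\sum_{i\in C}|\mu(i)|$.
\end{lemma}

\begin{proof}
For $X\subseteq N\times D$, let $f(X)=w(X)$ if $X$ respects the capacities, and $f(X)=-\infty$ otherwise. This function is \Mn-concave by (M4). Apply Lemma~\ref{lem:project} with $V_1=C\times D$ and the direct sum of the matroids of the agents outside $C$. The resulting function $h$ gives the greatest weight attainable when the pairs of the coalition are prescribed.

Let $S=\mu\cap V_1$, $T=\mu'\cap V_1$ and $Z=\{(i,d):i\in C,\ d\in Z_i\}\subseteq T$. Then $h(S)=w(\mu)$, $h(T)=w(\mu')$, and $h$ is finite on all subsets of $T$.

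Take any $e\in Z\setminus S$. The set $S+e$ is independent for the true valuations, and $\mu$ is the unique optimum at the true profile. Hence $h(S+e)<h(S)$. In the same way, $T-e$ is independent for the reported valuations, so $h(T-e)<h(T)$. Apply the exchange axiom to $T$, $Z-e$ and the element $e$. Since $Z-e\subseteq T$, alternative \eqref{eq:ex1} must hold, and so
\[h(Z)-h(Z-e)\ge h(T)-h(T-e)>0.\]
Therefore $h(S+e)+h(Z-e)<h(S)+h(Z)$ for every $e\in Z\setminus S$. By (M1), $|Z|\le|S|$.
\end{proof}

\begin{theorem}\label{thm:basic}
For all matroid rank valuations, Max-Lex is stable, maximum size, Pareto-efficient, Pareto-efficient for agents, ordinally efficient for institutions, and non-bossy. Given value oracles for the agents, its outcome can be computed in polynomial time.
\end{theorem}

\begin{proof}
The outcome $\mu$ is individually rational and maximum size by construction, and hence non-wasteful. Suppose that $i$ claims $d$ and that $i\succ_d j\in\mu(d)$. Replacing $(j,d)$ by $(i,d)$ preserves individual rationality, the size and all other scores, and it raises the score of $d$. This is impossible, so $\mu$ is fair.

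The size of an individually rational matching is the sum of the agents' utilities, so $\mu$ is Pareto-efficient for agents. Next, suppose that every institution weakly prefers some $\nu\in\cO_0$ to $\mu$. By Lemma~\ref{lem:ordinal} and induction, $\nu\in\cO_k$ for every $k$, and every institution is indifferent between the two matchings. A Pareto improvement for $N\cup D$ would have size at least $|\mu|$. It would thus lie in $\cO_0$ and leave all agents indifferent, and by the preceding observation all institutions too. An ordinal improvement for institutions would also have size at least $|\mu|$, and is excluded by the same observation.

If an agent changes her report and keeps her assignment, then each of the two outcomes is individually rational at both profiles. Both are unique maximizers of the same function $w$, so they coincide.

Finally, the individually rational matchings are the common independent sets of two matroids on $N\times D$: the direct sum of the agents' matroids, and the partition matroid given by the capacities. The weights in \eqref{eq:weight} have polynomially many bits, and a common independent set of maximum weight can be found in polynomial time \citep{Frank81}.
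\end{proof}

\begin{theorem}\label{thm:inst}
For all matroid rank valuations, Max-Lex is group strategyproof for institutions.
\end{theorem}

\begin{proof}
Let $d_k$ be the first member of the coalition in the baseline order. The set $\cO_{k-1}$ does not depend on the coalition's reports, so it contains the manipulated outcome. By Lemma~\ref{lem:ordinal}, $d_k$ does not gain.
\end{proof}

\begin{theorem}\label{thm:agents}
Let $\alpha_i=1$ if $u_i$ is a quota valuation, and $\alpha_i=2$ otherwise. Suppose that a nonempty set $C$ of agents changes the outcome of Max-Lex from $\mu$ to $\mu'$ by reporting arbitrary matroid rank valuations. Then
\[u_i(\mu'(i))\le\alpha_i\,u_i(\mu(i))\quad\text{for some }i\in C.\]
In particular, Max-Lex is group strategyproof for agents with quota valuations, and $2$-approximately strategyproof for agents with arbitrary matroid rank valuations.
\end{theorem}

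\begin{proof}
By Lemma~\ref{lem:count}, some $i\in C$ has $|Z_i|\le|\mu(i)|=u_i(\mu(i))$. Every element of $\mu'(i)\setminus Z_i$ is spanned by $\mu(i)$ in her true matroid. Hence
\[u_i(\mu'(i))\le|Z_i|+u_i(\mu'(i)\setminus Z_i)\le2\,u_i(\mu(i)).\]
Now let $u_i$ be a quota valuation. If $|\mu(i)|=b_i$, she cannot gain. Otherwise $Z_i=\mu'(i)\cap A_i$, and so $u_i(\mu'(i))\le|Z_i|\le u_i(\mu(i))$.
\end{proof}

Coalitions drawn from both sides need a different argument. An agent may give up a place so that an institution obtains a better candidate, and the institution might repay her by releasing a different place. We show that such an exchange of favors always fails some member.

\begin{theorem}\label{thm:mixed}
If all agents have quota valuations, Max-Lex is group strategyproof across sides.
\end{theorem}

\begin{proof}
Suppose that agents $C$ and institutions $B$ have a manipulation that changes the outcome from $\mu$ to $\mu'$, where $\mu'$ is individually rational for the true valuations. By Theorem~\ref{thm:inst}, $C\neq\emptyset$. Each $i\in C$ satisfies $|\mu(i)|<|\mu'(i)|\le b_i$. Since $|\mu'|\le|\mu|$, some agent $j\notin C$ has $|\mu'(j)|<|\mu(j)|$. Call every such agent a \emph{loser}.

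\medskip\noindent\textbf{Step 1:} \emph{The difference graph.}
Form a directed graph $H$ with an arc $i\to d$ for each $(i,d)\in\mu'\setminus\mu$ and an arc $d\to i$ for each $(i,d)\in\mu\setminus\mu'$. Split each agent in $C$ into copies, one for each of her arcs; these copies also count as agents. A vertex is a \emph{source} if its out-degree exceeds its in-degree, and a \emph{sink} if the reverse holds. Source agents are below their quotas at $\mu$. Losers are sinks, and they are below their quotas at $\mu'$. Sink institutions have a vacancy at $\mu$, and source institutions have a vacancy at $\mu'$.

A \emph{trail} is a nonempty directed walk without repeated arcs, and we identify it with its set of pairs. Taking the symmetric difference of $\mu$ or $\mu'$ with a trail changes the number of partners only at the two ends of the trail. Copies of agents in $C$ can occur only at the ends. Since all pairs involved are truly acceptable and agents outside $C$ report truthfully, we obtain the following.
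\begin{enumerate}[label=(T\arabic*)]
\item If a trail $P$ is closed, or runs from a source agent to an agent, then $\mu\sd P$ is an individually rational matching at the true profile, of size $|\mu|$.
\item If $P$ is closed, or runs from an agent to a loser, then $\mu'\sd P$ is an individually rational matching at the reported profile, of size $|\mu'|$. Note that no agent in $C$ gains a pair here.
\item No trail runs from a source agent to a sink institution, or from a source institution to a loser. The former would enlarge $\mu$, and the latter would enlarge $\mu'$.
\end{enumerate}
We also use flow decomposition: the arcs of a directed graph can be partitioned into simple cycles and simple paths from sources to sinks, with at least one path ending at each sink.

\medskip\noindent\textbf{Step 2:} \emph{Reversible trails.}
Call a trail \emph{reversible} if it is closed or runs from a source agent to a loser. Let $\sigma'$ be the signature for the reported rankings. For a reversible trail $P$, (T1) and (T2) give the lexicographic inequalities
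\begin{equation}\label{eq:reverse}
\sigma(\mu\sd P)-\sigma(\mu)\;<\;0\;<\;\sigma'(\mu')-\sigma'(\mu'\sd P).
\end{equation}
Both vectors have size coordinate zero. By additivity, they agree in every coordinate, except possibly those of members of $B$ visited by $P$.

A \emph{passage} through $d$ is a pair of consecutive arcs $y\to d\to x$, where the last and first arcs of a closed trail count as consecutive. The passage is \emph{neutral} if $y\sim_d x$. For $d\notin B$, the coordinate of $d$ in both vectors is the sum of $\rho_d(y)-\rho_d(x)$ over the passages through $d$. A trail is \emph{clean at $d$} if it avoids $d$, or if $d\notin B$ and all its passages through $d$ are neutral. It is \emph{$k$-clean} if it is clean at $d_1,\dots,d_{k-1}$. We have:
\begin{itemize}
\item[($*$)] If $d_k\notin B$, no $k$-clean reversible trail has exactly one non-neutral passage through $d_k$.
\end{itemize}
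Otherwise the two vectors in \eqref{eq:reverse} would have the same first nonzero entry.

\medskip\noindent\textbf{Step 3:} \emph{Choosing a member of the coalition.}
Call $d_k\in B$ \emph{critical} if some $k$-clean trail runs from $d_k$ to a loser. A critical institution exists. Indeed, flow decomposition gives a simple path from a source to a loser, and by (T3) this path is reversible. The two vectors in \eqref{eq:reverse} differ, so the path visits $B$ and is not clean everywhere. By ($*$), the earliest institution in the baseline order at which it is not clean belongs to $B$. The part of the path from that institution onward shows that it is critical.

Let $d_k$ be the earliest critical institution, and let $P$ be a $k$-clean trail from $d_k$ to a loser. By starting at its last visit to $d_k$, we may assume that $P$ contains no arc entering $d_k$. Deleting the arcs of $P$ lowers out-degree minus in-degree by one at $d_k$, raises it by one at the loser, and preserves it elsewhere. Thus every source of $H-P$ is a source of $H$. Fix a flow decomposition of $H-P$.

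Let $Y=\mu'(d_k)\setminus\mu(d_k)$ and $X=\mu(d_k)\setminus\mu'(d_k)$. For $y\in Y$, the arc $y\to d_k$ lies on a cycle or on a path of the decomposition. In the first case, let $Q_y$ be that cycle, read as starting and ending at $d_k$. In the second case, let $Q_y$ be the initial part of that path up to $d_k$. Then $Q_y$ starts at a source of $H$, which is an agent by (T3) applied to the concatenation $Q_yP$.

\medskip\noindent\textbf{Step 4:} \emph{Every $Q_y$ is $k$-clean.}
Otherwise, let $l<k$ be the least index such that $Q_y$ is not clean at $d_l$. If $d_l\in B$, follow $Q_y$ from $d_l$ to $d_k$, and then follow $P$. This trail is $l$-clean, so $d_l$ is critical, contrary to the choice of $k$. If $d_l\notin B$, consider $Q_y$ when it is a cycle and $Q_yP$ when it is a path. This trail is reversible and $l$-clean. It has exactly one non-neutral passage through $d_l$, because $Q_y$ is simple and $P$ is clean at $d_l$. This contradicts ($*$).

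\medskip\noindent\textbf{Step 5:} \emph{Institution $d_k$ does not gain.}
The cycles among the $Q_y$ leave $d_k$ by distinct arcs, so there are at most $|X|$ of them. If $|Y|>|X|$, then $d_k$ is a sink and some $Q_y$ is a path, contrary to (T3). Hence $|Y|\le|X|$. Choose an injection $\phi:Y\to X$ such that $d_k\to\phi(y)$ is the first arc of $Q_y$ whenever $Q_y$ is a cycle.

Fix $y\in Y$. Let $Q=Q_y$ if $Q_y$ is a cycle, and otherwise let $Q$ be $Q_y$ followed by the arc $d_k\to\phi(y)$. By (T1) and Step~4, the matching $\mu\sd Q$ belongs to $\cO_{k-1}$ at the true profile. It gives $d_k$ the set $\mu(d_k)+y-\phi(y)$. Since $\mu\in\cO_k$, we conclude that $\phi(y)\succsim_{d_k}y$.

This holds for every $y\in Y$, so $\mu(d_k)$ dominates $\mu'(d_k)$. The member $d_k$ of the coalition therefore does not gain, a contradiction.
\end{proof}

Most of the guarantees also hold when institutions have gross substitutes preferences and constraints on the composition of their intake.

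\begin{proposition}
Suppose that the feasible sets of each institution $d$ are the independent sets of a public matroid on $N$. Suppose also that $d$ compares them by a nondecreasing integer-valued function $v_d$, with $v_d(\emptyset)=0$, that is \Mn-concave when set to $-\infty$ on infeasible sets. Run Max-Lex with the reported functions $v_d$ as scores. Then Theorems~\ref{thm:inst} and~\ref{thm:agents} hold, and the mechanism is individually rational, maximum size, Pareto-efficient, Pareto-efficient for agents and non-bossy. Moreover, no institution can feasibly add an agent who claims it, or gain by feasibly replacing one of its agents with such an agent.
\end{proposition}

\begin{proof}
Choose $L$ in \eqref{eq:weight} larger than all values of the $v_d$. Then $w$, set to $-\infty$ on infeasible sets, is a sum of \Mn-concave functions on the disjoint sets $N\times\{d\}$, so it is \Mn-concave. With this function as $f$, the proofs of Lemma~\ref{lem:count} and Theorem~\ref{thm:agents} are unchanged. By the definition of $\cO_k$, institution $d_k$ weakly prefers any $\mu\in\cO_k$ to any $\nu\in\cO_{k-1}$, strictly unless $\nu\in\cO_k$. This replaces Lemma~\ref{lem:ordinal} in the proofs of Theorems~\ref{thm:basic} and~\ref{thm:inst}, which then give the remaining claims.
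\end{proof}

\section{Maximality of the Quota Domain}

A \emph{copy} of a valuation is obtained by renaming its institutions and possibly adding unacceptable ones.

\begin{theorem}\label{thm:lower}
The following statements hold with four agents and with institutions that have unit capacities and fixed, publicly known, strict rankings.
\begin{enumerate}[label=(\alph*)]
\item Let $u$ be any matroid rank valuation that is not a quota valuation. There is a market in which no deterministic stable mechanism is strategyproof for agents on the domain consisting of the quota valuations and the copies of $u$.
\item There is a market with six institutions in which, for every $\alpha<2$, no deterministic stable mechanism is $\alpha$-approximately strategyproof for agents with matroid rank valuations.
\item There is a market with eight institutions in which no randomized mechanism that always returns a stable matching is strategyproof in expectation for agents with matroid rank valuations.
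\end{enumerate}
Parts (b) and (c) use only rank functions of partition matroids.
\end{theorem}

One construction serves all three parts. In it, strategyproofness for agent $1$ forces the mechanism to award her an extra institution at the expense of agent $3$. Agent $3$ can often recover the loss by misreporting, and a counting argument shows that the mechanism cannot always prevent this.

\subsection{The Construction}

Let $u$ be a matroid rank valuation that is not a quota valuation, and let $b$ be its rank. Some set of at most $b$ acceptable institutions is dependent, since otherwise $u$ would be a quota valuation with quota $b$. This set contains a circuit $K_0$, that is, a minimal dependent set, whose size $s$ satisfies $2\le s\le b$. As $K_0$ has rank $s-1<b$, some institution $c_0$ lies outside its span. Let $R$ be the set of institutions in the ground set of $u$ other than those of $K_0+c_0$.

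The market has institutions $D_1\cup D_2\cup R$, where the three sets are disjoint and $|D_1|=|D_2|=s+1$. The rankings are
\[
D_1:\ 1\succ3\succ4\succ2,\qquad
D_2:\ 2\succ3\succ4\succ1,\qquad
R:\ 3\text{ first, the rest in any order.}
\]
Agent $4$ always has quota $1$ and acceptable set $D_1\cup D_2$.

Write $\add{X}$ for the quota valuation $S\mapsto|S\cap X|$. For $K\subset D_1$ with $|K|=s$ and for $c\in D_2$, fix a copy $t_{K,c}$ of $u$ that maps $K_0$ onto $K$, maps $c_0$ to $c$, and fixes $R$. Thus
\begin{equation}\label{eq:t}
t_{K,c}(S)=\min\{s-1,|S\cap K|\}+|S\cap\{c\}|\qquad\text{for }S\subseteq D_1\cup D_2.
\end{equation}
We use the following profiles, where $a\in D_1$ in the first and $a\in K$ in the second.

\begin{center}
\small
\begin{tabular}{lccc}
\toprule
Profile & Agent 1 & Agent 2 & Agent 3\\
\midrule
$\mathrm{I}(a,c)$ & $\add{(D_1-a)\cup D_2}$ & $\add{D_1\cup(D_2-c)}$ & $\add{(D_1-a)\cup(D_2-c)\cup R}$\\
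$\mathrm{II}(K,a,c)$ & $t_{K,c}$ & $\add{D_1\cup(D_2-c)}$ & $\add{(D_1-a)\cup(D_2-c)\cup R}$\\
$\mathrm{III}(K,c)$ & $t_{K,c}$ & $\add{D_1\cup(D_2-c)}$ & $\add{D_1\cup R}$\\
\bottomrule
\end{tabular}
\end{center}

From profile II, agent $1$ can move to profile I, and agent $3$ can move to profile III. The important feature is that profile III does not depend on $a$.

\begin{lemma}\label{lem:profiles}
Every stable matching $\mu$ at these profiles satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item At $\mathrm{I}(a,c)$, either $\mu(1)=D_1-a+c$ and $\mu(2)=D_2-c$, or $\mu(1)=D_1-a$ and $\mu(2)=D_2-c+a$. We say that agent $1$ \emph{wins} in the first case, and that agent $2$ wins in the second.
\item At $\mathrm{II}(K,a,c)$, agent $1$ holds $s-1$ institutions of $K$, possibly $c$, and nothing else. Agent $3$ holds at most $|R|+2$ institutions, and at most $|R|+1$ if agent $1$ holds $c$.
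\item At $\mathrm{III}(K,c)$, agent $1$ holds $s-1$ institutions of $K$ and nothing else in $D_1$. Agent $3$ holds $R$ and the other two institutions of $D_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
An agent with valuation $\add{X}$ claims every institution of $X$ that she does not hold. By stability, each institution of $X$ is held by her or by an agent that it ranks higher. Hence, at all three profiles, agent $3$ holds $R$ and agent $2$ holds $D_2-c$.

At profile I, agent $1$ holds $D_1-a$ for the same reason. Only agents $2$ and $4$ accept $a$, and only agents $1$ and $4$ accept $c$. Agent $4$ has the higher rank in both cases, so she holds exactly one of $a$ and $c$. Non-wastefulness gives the remaining institution to the other agent who accepts it. This proves (i).

At profiles II and III we have $\mu(1)\subseteq K+c$, because agent $3$ holds $R$. By \eqref{eq:t}, agent $1$ holds at most $s-1$ institutions of $K$. If she held fewer, she would claim another one, which ranks her first. She therefore holds exactly $s-1$ of them, and two institutions of $D_1$ remain. At profile III, agent $3$ accepts both and is ranked second by both, so she holds them. This proves (iii).

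At profile II, agent $3$ does not accept $c$, so outside $R$ she can hold only these two remaining institutions. If agent $1$ holds $c$, then agent $4$ must be matched, since $c$ ranks her above agent $1$. All of $D_2$ is taken, so agent $4$ holds one of the two remaining institutions of $D_1$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Consider a possibly randomized mechanism that always returns a stable matching and is strategyproof in expectation. Let $p(a,c)$ be the probability that agent $1$ wins at $\mathrm{I}(a,c)$. For $a\in K$, let $r_{K,c}(a)$ be the probability that agent $1$ does \emph{not} hold $a$ at $\mathrm{III}(K,c)$. We claim that
\begin{equation}\label{eq:key}
p(a,c)\le r_{K,c}(a)\qquad\text{for all }a\in K.
\end{equation}

Let the true profile be $\mathrm{II}(K,a,c)$. By moving to $\mathrm{I}(a,c)$, agent $1$ obtains expected utility $s-1+p(a,c)$, by Lemma~\ref{lem:profiles}(i) and \eqref{eq:t}. By part (ii), she must therefore hold $c$ with probability at least $p(a,c)$ at the true profile. The expected utility of agent $3$ is then at most $|R|+2-p(a,c)$. By moving to $\mathrm{III}(K,c)$, agent $3$ obtains $R$ and two institutions of $D_1$, and she values each of them unless it is $a$. By part (iii), this gives her expected utility $|R|+2-r_{K,c}(a)$. Strategyproofness for agent $3$ yields \eqref{eq:key}.

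At $\mathrm{III}(K,c)$, agent $1$ misses exactly one institution of $K$. Summing \eqref{eq:key} gives
\begin{equation}\label{eq:col}
\sum_{a\in K}p(a,c)\le1\qquad\text{for all }c\in D_2\text{ and all }K\subset D_1\text{ with }|K|=s.
\end{equation}
Profile I, and the parts of the rankings that we used, are symmetric under exchanging agent $1$ with agent $2$ and $D_1$ with $D_2$. The same argument therefore gives
\begin{equation}\label{eq:row}
\sum_{c\in K'}\bigl(1-p(a,c)\bigr)\le1\qquad\text{for all }a\in D_1\text{ and all }K'\subset D_2\text{ with }|K'|=s.
\end{equation}

\medskip\noindent\textbf{Part (a).}
For a deterministic mechanism, $p$ takes only the values $0$ and $1$. Any two elements of $D_1$ lie in a common set $K$ of size $s$. By \eqref{eq:col}, for each $c$ agent $1$ wins for at most one $a$. By \eqref{eq:row}, for each $a$ agent $2$ wins for at most one $c$. Each of the $(s+1)^2$ pairs $(a,c)$ has a winner, so $(s+1)^2\le2(s+1)$. This is false for $s\ge2$.

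\medskip\noindent\textbf{Part (b).}
Take $s=2$ and $R=\emptyset$, so that \eqref{eq:t} defines the valuation and there are six institutions. Let the mechanism be deterministic, stable and $\alpha$-approximately strategyproof with $\alpha<2$. It suffices to prove \eqref{eq:key} and its symmetric version, since the count in part (a) then applies.

Suppose that $p(a,c)=1$. At $\mathrm{II}(K,a,c)$, agent $1$ can obtain utility $2$ by misreporting, so her truthful utility is at least $2/\alpha>1$. She therefore holds $c$, and agent $3$ has utility at most $1$. By moving to $\mathrm{III}(K,c)$, agent $3$ obtains $2-r_{K,c}(a)$, which must be at most $\alpha<2$. Hence $r_{K,c}(a)=1$. The symmetric version follows in the same way.

\medskip\noindent\textbf{Part (c).}
Take $s=3$ and $R=\emptyset$, so that there are eight institutions. Averaging \eqref{eq:col} over $K$ and $c$ shows that the mean of $p$ on $D_1\times D_2$ is at most $1/3$. Averaging \eqref{eq:row} shows that the mean of $1-p$ is also at most $1/3$. These means sum to $1$, a contradiction.
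\end{proof}

Together, the positive and negative results give a characterization.

\begin{corollary}
Let $\cU$ be a class of matroid rank valuations that contains the quota valuations and is closed under taking copies. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item Every valuation in $\cU$ is a quota valuation.
\item In every market, some deterministic mechanism has properties 1--7 of the introduction on $\cU$.
\item In every market, some deterministic mechanism is stable and strategyproof for agents on $\cU$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:basic}--\ref{thm:mixed} show that (i) implies (ii), which implies (iii) by definition. Theorem~\ref{thm:lower}(a) shows that (iii) implies (i).
\end{proof}

\section{Conclusion}

The compatibility of maximum size, fairness, efficiency and two-sided incentives found by \citet{AIP25} extends to private quotas, public capacities, ties and coalitions, in the forms defined above. Among matroid rank domains closed under copies, it extends no further, and beyond this point stability and strategyproofness for agents already conflict. On the full matroid rank domain, the best approximation to strategyproofness for a deterministic stable mechanism is exactly $2$, and a maximum size mechanism attains it.

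Two questions about randomization remain open. We do not know the best approximation factor for lotteries over stable matchings. Nor do we know whether lotteries can be exactly strategyproof on some domain slightly larger than the quota domain, since our argument against them needs a non-spanning circuit with at least three elements.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:project}}

\begin{proof}
Let $g(X)=0$ if $X\subseteq V_2$ and $V_2\setminus X\in\mathcal I$, and let $g(X)=-\infty$ otherwise. The exchange axiom is preserved when all sets are replaced by their complements in $V_2$, so $g$ is \Mn-concave by (M4). For $S\subseteq V_1$, the convolution of $f$ and $g$ takes the value $h(S)$ at $S\cup V_2$. This value is finite for $S=\emptyset$, so the convolution is \Mn-concave by (M3). Its exchange axiom for $S\cup V_2$ and $T\cup V_2$ moves only elements of $V_1$, and is exactly the exchange axiom for $h$.
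\end{proof}

\subsection*{Proof of Lemma~\ref{lem:ordinal}}

\begin{proof}
Write $d=d_k$. For $X\subseteq N\times D$, let
\[f(X)=L^m|X|+\sum_{l<k}L^{m-l}v_{d_l}(X(d_l))\]
if $X(i)$ is independent for every agent $i$, and let $f(X)=-\infty$ otherwise. By (M4), $f$ is \Mn-concave. Apply Lemma~\ref{lem:project} with $V_1=N\times\{d\}$, identified with $N$, and with the partition matroid given by the capacities of the other institutions. The family $\cF=\{\nu(d):\nu\in\cO_{k-1}\}$ consists of the maximizers of the resulting function $h$ among sets of size at most $q_d$. Consequently, applying (M1) or (M2) to two members of $\cF$ produces two members of $\cF$.

The set $S=\mu(d)$ maximizes $v_d$ on $\cF$. No $T\in\cF$ is larger than $S$, since (M1) would then give a member $S+i$ of $\cF$ with a higher score. We prove that $S$ dominates each $T\in\cF$ by induction on $|S\setminus T|$. If this number is zero, then $T=S$. Otherwise there are two cases.
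\begin{itemize}
\item If $|T|<|S|$, then (M1) gives $i\in S\setminus T$ with $T'=T+i\in\cF$.
\item If $|T|=|S|$, then (M2) gives $i\in S\setminus T$ and $j\in T\setminus S$ such that $S-i+j$ and $T'=T+i-j$ belong to $\cF$. The optimality of $S$ implies $i\succsim_d j$.
\end{itemize}
In both cases $T'$ dominates $T$, and $S$ dominates $T'$ by the induction hypothesis. Finally, two sets that dominate each other have the same score, so the domination is strict if $\nu\notin\cO_k$.
\end{proof}

\begin{example}[Ordinal efficiency cannot be strengthened to Pareto-efficiency for institutions]\label{ex:eff}
There are two institutions of capacity $3$ and six agents with quota $1$. Agents $1,\dots,4$ accept both institutions, agent $5$ accepts only $d_1$, and agent $6$ accepts only $d_2$. Both institutions compare sets first by their intersection with $\{1,2,3,4\}$, in the decreasing order
\[123,\ 124,\ 134,\ 234,\ 12,\ 13,\ 14,\ 1,\ 23,\ 24,\ 34,\ 2,\ 3,\ 4,\ \emptyset,\]
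and then by their intersection with $\{5,6\}$, in the decreasing order $56,\ 5,\ 6,\ \emptyset$. This preference is responsive to the ranking $1\succ2\succ\dots\succ6$.

A maximum size matching places all six agents, so each institution receives two of the agents $1,\dots,4$. Give $\{2,3,4\}$ to the institution that holds agent $1$, and give $\{1\}$ to the other. Both are strictly better off. Thus no maximum size matching is Pareto-efficient for the institutions alone.
\end{example}

\begin{example}[Individual rationality is needed in Theorem~\ref{thm:mixed}]\label{ex:bribe}
Fix any stable mechanism. There are two institutions of capacity $2$ and five agents who accept both. Agent $3$ has quota $1$, and the others have quota $2$. The rankings are
\[d_1:\ 1\succ3\succ2\succ4\succ5,\qquad d_2:\ 2\succ3\succ1\succ4\succ5.\]
In a stable matching, $d_1$ holds agent $1$, $d_2$ holds agent $2$, and agent $3$ is matched. By symmetry, assume that the mechanism assigns her to $d_1$. Then $d_1$ holds $\{1,3\}$ and $d_2$ holds $\{1,2\}$.

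Now change the true preferences of two participants. Agent $1$ accepts only $d_2$. Institution $d_1$ has the ranking $1\succ4\succ5\succ3\succ2$, with additive values $10,4,3,2,1$ in this order. The only stable matching gives $\{4,5\}$ to $d_1$ and $\{2,3\}$ to $d_2$. By reporting as in the first profile, agent $1$ raises her utility from $0$ to $1$, and $d_1$ raises its value from $7$ to $12$. In the resulting matching, agent $1$ occupies a place that she finds unacceptable. If such outcomes are allowed, every stable mechanism can be manipulated by an agent and an institution together.
\end{example}

\end{document}
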